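\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Approachability with Linear Memory:\\ Characterization and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated games with vector losses and adversarial disturbances, in which a player must steer an arbitrary linear function $y_t=\sum_{s\le t}K_{ts}l_s$ of the past losses to a convex set. Misra, Wisniewski, Kalles{\o}e and Bujorianu extended Blackwell's approachability theorem to one such iterate, an average with momentum coefficient $1/t$. We determine all kernels $K$ for which Blackwell's theorem holds. The rows of $K$ must approach probability vectors in $\ell^1$, and $K$ must obey the strong law of large numbers for a fair coin. For every kernel we also determine the minimax rate, up to a universal constant that depends on neither the dimension nor the number of actions. For averages with momentum, we show that Blackwell's theorem survives every coefficient between $0$ and $1-2/\sqrt t$, and that the constant $2$ is sharp. For unknown games, we obtain decentralized no-regret learning under every admissible kernel.
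\end{abstract}

\section{Introduction}
Decentralized controllers in a large system often judge their decisions through filtered measurements. The learning rules available to them, such as regret matching \cite{HM00,HM01}, rest on Blackwell's approachability theorem \cite{Bl}, which concerns the plain time average. In their study of games with disturbed costs, Misra et al.\ \cite{MWKB} added a momentum term with coefficient $1/t$ to the average. Their main theorem states that Blackwell's condition still characterizes approachability when there are finitely many disturbances, and they conjecture the same for bounded continuous disturbances. This raises a general question: \emph{which linear filters preserve Blackwell's theorem, and at what rate?} Blackwell's argument is known to extend to weighted means and first-order recursions \cite{BHS,MPS,Pe}; see also the time-dependent version in \cite{KWZ} and the adaptive algorithms in \cite{Kw}. In a weighted mean the relative weight of two past rounds never changes, so only one running sum has to be controlled. Under a general filter each future time weighs the past differently, and today's action must serve all these weightings. Regret with time-selection functions \cite{Le,BM} handles many weightings at once, but the bounds in \cite{BM} pay for the logarithm of their number. Bounds of that kind do not give a necessary condition (Remark \ref{rem:union}). Two works are closest in spirit to ours. Rakhlin, Sridharan and Tewari \cite{RST} bound finite-horizon values of general performance measures by a sequential complexity, and they reduce approachability of time averages in Banach spaces to martingale convergence. Cesa-Bianchi and Lugosi \cite{CL} use Rademacher averages and chaining for scalar prediction against a class of experts. The probabilistic condition that we arrive at is the \emph{Borel property} of summability theory \cite{Hi,We}. We are not aware of an earlier characterization of the filters that preserve Blackwell's theorem.

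\medskip\noindent
\textbf{Summary of contributions}: 1.~We give a necessary and sufficient condition on an arbitrary real kernel for Blackwell's theorem to hold, with arbitrary disturbance sets (Theorem \ref{th:main}). This contains the characterization in \cite{MWKB} and its conjectured extension. 2.~We give a strategy that attains the minimax rate for every kernel up to a universal constant, and we show that one $2\times2$ game with a binary disturbance is the hardest instance for all kernels (Theorem \ref{th:rate}). 3.~We raise the admissible momentum from $1/t$ to the sharp threshold $1-2/\sqrt t$ (Theorem \ref{th:mom}). 4.~We derive no-regret rules for players who observe only their own actions and costs (Proposition \ref{pr:bandit}).

\noindent
\textbf{Paper Outline}: Sections 2 and 3 fix the notation and the model. Section 4 derives necessary conditions and a one-stage lemma. Section 5 contains the algorithm and the two main theorems. Section 6 treats momentum and unknown games, and Section 7 concludes. The results from probability that we use are stated in the Appendix.

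\section{Notation}
\begin{itemize}
\item $\Delta(U)$ is the set of probability vectors on a finite set $U$, and $\one[\cdot]$ is an indicator.
\item $x\cdot y$ and $\norm{x}$ are the Euclidean scalar product and norm, and $\dist$ is the corresponding distance. Norms of scalar sequences are written $\norm{\cdot}_1$ and $\norm{\cdot}_2$.
\item $[x]_+$ is the positive part, taken entrywise.
\item $w_\A(\Lambda)=\sup_{z\in\A}\Lambda\cdot z$ is the support function of $\A$. Target sets $\A$ are always nonempty, closed and convex.
\item $\eps_1,\eps_2,\dots$ are independent fair signs. For a countable set $\W$ of finitely supported real sequences,
\[
\B(\W):=\E\sup_{\omega\in\W}\Big|\sum_s\omega_s\eps_s\Big|.
\]
\item In an almost sure (a.s.) bound $O(r_t)$, the implied constant may be random.
\end{itemize}

\section{Problem setup and formulation}
The model differs from that of \cite{MWKB} in two ways: the actions of the opponent and the disturbances need not be finite in number, and the iterate is any linear function of the past losses.

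\subsection{Perturbed game preliminaries}
A \emph{game} consists of a finite set $U^1$, measurable spaces $U^2$ and $\mathcal D$, and a measurable loss $l:U^1\times U^2\times\mathcal D\to\R^L$, normalized so that $\norm l\le1$. We extend $l$ linearly to mixed actions. Let $\F_t$ be the history of the first $t$ rounds. In round $t$, Player 1 draws $a_t\in U^1$, and the opponent selects an action $b_t\in U^2$ and a disturbance $d_t\in\mathcal D$. Both sides may use the whole history, and $a_t$ is independent of $(b_t,d_t)$ given $\F_{t-1}$. We write $l_t=l(a_t,b_t,d_t)$. The strategy of Section 5 observes only the vectors $l_t$.

A target $\A\subset\R^L$ satisfies \emph{Blackwell's condition} if
\begin{equation}\label{eq:B}
\forall\Lambda\in\R^L\quad\exists q\in\Delta(U^1)\quad\forall(b,d):\qquad\Lambda\cdot l(q,b,d)\le w_\A(\Lambda).
\end{equation}
Since $U^1$ is finite and $l$ is bounded, the minimax theorem gives
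\begin{equation}\label{eq:minimax}
\min_q\sup_{b,d}\Lambda\cdot l(q,b,d)=\sup_\nu\min_q\Lambda\cdot l(q,\nu),
\end{equation}
where $\nu$ ranges over the finitely supported distributions on $U^2\times\mathcal D$.

\subsection{Iterates with linear memory}
A \emph{kernel} is a deterministic real array $K=(K_{ts})_{t,s\ge1}$, known to Player 1, with $K_{ts}=0$ for $s>t$. Its $t$-th row is denoted by $K_t$, and its iterate is
\[
y_t=\sum_{s\le t}K_{ts}\,l_s.
\]
Examples are sliding windows, delayed averages, and linear recursions of any order with time-varying coefficients. In particular, the momentum recursion
\begin{equation}\label{eq:mom}
y_0=0,\quad y_1=l_1,\qquad y_t=\Big(1-\frac1t\Big)y_{t-1}+\frac1t\,l_t+\beta_t(y_{t-1}-y_{t-2})\quad(t\ge2)
\end{equation}
defines a kernel. The time average corresponds to $\beta_t=0$ and the iterate of \cite{MWKB} to $\beta_t=1/t$.

\begin{defn}
A target $\A$ is \emph{$K$-approachable} if Player 1 has a strategy under which $\dist(y_t,\A)\to0$ a.s.\ against every opponent. For a positive sequence $r=(r_t)$, it is \emph{$K$-approachable at rate $r$} if the same holds with $\dist(y_t,\A)=O(r_t)$.
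\end{defn}

Let $K_t^+=\sum_s[K_{ts}]_+$ and $K_t^-=\sum_s[-K_{ts}]_+$. The results are expressed through the \emph{defect} and the \emph{coin response} of the kernel,
\begin{equation}\label{eq:dX}
\delta_t:=K_t^-+|K_t^+-1|,\qquad X_t:=\sum_{s\le t}K_{ts}\eps_s.
\end{equation}
There is a probability vector $\bar K_t$ on $\{1,\dots,t\}$ with
\begin{equation}\label{eq:bar}
\norm{K_t-\bar K_t}_1\le\delta_t.
\end{equation}
It is obtained by deleting the negative entries and rescaling; if $K_t^+=0$, any probability vector will do. We also have
\begin{equation}\label{eq:defect}
\norm{K_t}_1-1\le\delta_t\le2K_t^-+\Big|\sum_sK_{ts}-1\Big|.
\end{equation}
When the row sums tend to $1$, the statement that $X_t\to0$ a.s.\ is the Borel property of \cite{Hi}.

\subsection{Motivation: a test game}\label{ss:test}
The following game $\Gamma_*$ shows why both quantities in \eqref{eq:dX} matter. Let $U^1=U^2=\{-1,1\}$, $\mathcal D=\{0,1\}$, and
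\[
l(a,b,d)=\tfrac1{\sqrt3}(ab,\,d,\,1),\qquad\A_*=\{0\}\times[0,\infty)\times\{\tfrac1{\sqrt3}\}.
\]
The first coordinate is matching pennies, the second is a nonnegative load, and the third is a constant reference. For the uniform $q$ we have $l(q,b,d)\in\A_*$ for all $(b,d)$, so \eqref{eq:B} holds.

Let the opponent play independent fair signs $b_s$ and a deterministic sequence $(d_s)$. Whatever Player 1 does, the products $\eps_s=a_sb_s$ are independent fair signs. Hence
\begin{equation}\label{eq:test}
\sqrt3\,\dist(y_t,\A_*)\ge\max\Big\{|X_t|,\ \Big[-\sum_sK_{ts}d_s\Big]_+,\ \Big|\sum_sK_{ts}-1\Big|\Big\}.
\end{equation}
A filter can therefore fail by passing noise, by overshooting, or by having the wrong gain. We will prove that it cannot fail for any other reason.

\section{Existence of approaching strategies}
We first turn \eqref{eq:test} into necessary conditions. The one point that needs care is that a single disturbance sequence has to exploit infinitely many rows.

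\begin{prop}\label{pr:nec}
If $\A_*$ is $K$-approachable in $\Gamma_*$, then $\delta_t+|X_t|\to0$ a.s. If it is $K$-approachable at rate $r$, then $\delta_t+|X_t|=O(r_t)$ a.s.
\end{prop}
\begin{proof}
We begin with the second statement. For $\mathbf d\in\{0,1\}^{\mathbb N}$ let $f_t(\mathbf d)=[-\sum_sK_{ts}d_s]_+$. By \eqref{eq:test},
\[
X_t=O(r_t)\text{ a.s.},\qquad\sum_sK_{ts}-1=O(r_t),\qquad f_t(\mathbf d)=O(r_t)\text{ for every }\mathbf d.
\]
Reversing one sign $\eps_s$ preserves the law of the signs and changes $X_t$ by $\pm2K_{ts}$. So $K_{ts}=O(r_t)$ for each fixed $s$.

The closed sets $\{\mathbf d:f_t(\mathbf d)\le mr_t\text{ for all }t\}$, $m\in\mathbb N$, cover $\{0,1\}^{\mathbb N}$. By Baire's theorem, one of them contains all sequences with a certain prefix, say of length $n$. Given $t$, continue this prefix by $d_s=\one[K_{ts}<0]$. This yields
\[
K_t^-\le mr_t+\sum_{s\le n}|K_{ts}|=O(r_t),
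\]
and \eqref{eq:defect} gives $\delta_t=O(r_t)$.

For the first statement, the first paragraph holds with $o(1)$ in place of $O(r_t)$. For $\eta>0$, apply Baire's theorem to the sets $\{\mathbf d:f_t(\mathbf d)\le\eta\text{ for all }t\ge m\}$. The same choice of $\mathbf d$ gives $\limsup_tK_t^-\le\eta$. Hence $\delta_t\to0$.
\end{proof}

For sufficiency we attach a point of $\A$ to each round, following the use of target points by Bernstein and Shimkin \cite{BS}. Let $\A_1=\{z\in\A:\norm z\le1\}$.

\begin{lem}\label{le:oracle}
If \eqref{eq:B} holds, there are Borel maps $\Lambda\mapsto q_\Lambda\in\Delta(U^1)$ and $\Lambda\mapsto z_\Lambda\in\A_1$ such that
\[
\Lambda\cdot\big(l(q_\Lambda,b,d)-z_\Lambda\big)\le0\qquad\text{for all }\Lambda,b,d.
\]
\end{lem}
\begin{proof}
For each finitely supported $\nu$, the compact convex set $\{l(q,\nu):q\in\Delta(U^1)\}$ meets $\A$, since a strictly separating direction would violate \eqref{eq:B}. This set lies in the unit ball, so it meets $\A_1$. Thus $\A_1$ is nonempty, and both sides of \eqref{eq:minimax} are at most $w_{\A_1}(\Lambda)$. Let $q_\Lambda$ attain the minimum on the left of \eqref{eq:minimax}, and let $z_\Lambda$ maximize $\Lambda\cdot z$ over $\A_1$. Both problems optimize a jointly continuous function over a fixed compact set, so they admit Borel selections.
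\end{proof}

\section{Algorithm for approachability with memory}
The algorithm plays $q_\Lambda$ in every round, as Blackwell's strategy does, but it chooses the direction $\Lambda$ differently. Its aim is to make the filtered residuals $l_t-z_\Lambda$ as small as filtered coin tosses, for all rows of $K$ at once.

\subsection{Setting}
Let $\W$ be a countable set of finitely supported real sequences with $\B(\W)<\infty$. The Bernoulli theorem of Bednorz and Lata{\l}a (Theorem \ref{th:BL} in the Appendix) provides a universal constant $C_0$ and sets $V_k\subset\ell^2$, with $V_0=\{0\}$ and $|V_k|\le2^{2^k}$, that have the following property. For each $\omega\in\W$ there are $v\in\ell^2$ and $v^k\in V_k$ with
\begin{equation}\label{eq:chain}
\norm{\omega-v}_1\le C_0\B(\W),\qquad\sum_{k\ge0}2^{k/2}\norm{v-v^k}_2\le C_0\B(\W).
\end{equation}
A \emph{test} is a triple $\iota=(j,k,h)$ with integers $j,k\ge1$ and $h\in(V_k-V_{k-1})\setminus\{0\}$. Its coefficient sequence and its weight are
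\[
f^\iota=j\,2^{k/2}\frac h{\norm h_2},\qquad\pi_\iota=2^{-j-k-2^{k+1}}.
\]
Since $|V_k-V_{k-1}|\le2^{2^{k+1}}$, we have $\sum_\iota\pi_\iota\le1$.

Let $\phi(x)=\cosh\norm x$, a smooth function on $\R^L$. For vectors $e_1,e_2,\dots$ in the unit ball, define
\begin{gather}
S_t^\iota=\sum_{s\le t}f_s^\iota e_s,\qquad Q_t^\iota=\sum_{s\le t}(f_s^\iota)^2,\qquad\Phi_t=\sum_\iota\pi_\iota\exp(-Q_t^\iota)\,\phi(S_t^\iota),\notag\\
\Lambda_t=\sum_\iota\pi_\iota\exp(-Q_t^\iota)\,f_t^\iota\,\nabla\phi(S_{t-1}^\iota).\label{eq:dir}
\end{gather}
We have $\exp(-Q_t^\iota)\phi(S_t^\iota)\le\exp\sum_{s\le t}(|f^\iota_s|-|f^\iota_s|^2)\le\exp(t/4)$. Also $\norm{\nabla\phi}\le\phi$ and $|x|\exp(-x^2)\le1$. So for each $t$ both series converge uniformly and are bounded, and $\Lambda_t$ is a continuous function of $e_1,\dots,e_{t-1}$.

\subsection{Algorithm}
Algorithm \ref{alg} prevents the mixture of tests $\Phi_t$ from growing in expectation. This is the principle of defensive forecasting \cite{VTS}. The use of $\cosh\norm x$ to obtain dimension-free bounds goes back to Pinelis \cite{Pi}.

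\begin{algorithm}[ht]
\caption{Chained approachability}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a kernel $K$, a positive sequence $r$, and the maps of Lemma \ref{le:oracle}.
\State Form the tests for $\W=\{K_t/r_t:t\ge1\}$.
\For{$t=1,2,\dots$}
\State Compute $\Lambda_t$ from $e_1,\dots,e_{t-1}$ by \eqref{eq:dir}.
\State Draw $a_t\sim q_{\Lambda_t}$ and observe $l_t$.
\State Set $z_t=z_{\Lambda_t}$ and $e_t=(l_t-z_t)/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of Algorithm \ref{alg}}
We first prove a maximal inequality for sequences whose drift is controlled in only one direction per round. The main theorems are then deduced from it.

\subsubsection{A maximal inequality}
\begin{prop}\label{pr:steer}
Let $(e_t)$ be an $(\F_t)$-adapted sequence in the unit ball of $\R^L$, and define $\Lambda_t$ by \eqref{eq:dir}. If $\E[\Lambda_t\cdot e_t\mid\F_{t-1}]\le0$ for all $t$, then for every $\lambda\ge1$,
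\[
\Pp\Big[\sup_{\omega\in\W}\Big\lVert\sum_s\omega_se_s\Big\rVert>26\,C_0\,\lambda\,\B(\W)\Big]\le\exp(-\lambda^2).
\]
In particular, this holds for every martingale difference sequence in the unit ball.
\end{prop}
\begin{proof}
The eigenvalues of the Hessian of $\phi$ at $x$ are $\cosh\norm x$ and $\sinh\norm x/\norm x$, so they are at most $\phi(x)$. Moreover, $\phi(x+\theta x')\le\phi(x)\exp(\theta\norm{x'})$ for $\theta\ge0$. With $\rho=\norm{x'}$, Taylor's formula gives
\begin{align*}
\phi(x+x')-\nabla\phi(x)\cdot x'&\le\phi(x)\Big(1+\int_0^1(1-\theta)\rho^2\exp(\theta\rho)\,d\theta\Big)\\
&=\phi(x)\big(\exp(\rho)-\rho\big)\le\phi(x)\exp(\rho^2).
\end{align*}
The last step is clear for $\rho\ge1$, and it follows from $\exp(\rho)\le1+\rho+\rho^2$ for $\rho\le1$. Take $x=S^\iota_{t-1}$ and $x'=f_t^\iota e_t$, multiply by $\pi_\iota\exp(-Q_t^\iota)$, and sum over the tests. We obtain
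\[
\Phi_t\le\Phi_{t-1}+\Lambda_t\cdot e_t.
\]
So $\Phi_t$ is a nonnegative supermartingale with $\Phi_0\le1$. By Ville's inequality, $\sup_t\Phi_t\le\exp(\lambda^2)$ with probability at least $1-\exp(-\lambda^2)$. We work on this event.

Consider a test $\iota=(j,k,h)$ with $j=\lceil\lambda\rceil$. Since $\phi(x)\ge\frac12\exp\norm x$, for all $t$ we have
\[
\norm{S_t^\iota}\le Q_t^\iota+\log\frac2{\pi_\iota}+\lambda^2\le j^22^k+(1+j+k+2^{k+1})+j^2\le5j^22^k.
\]
As $j\le2\lambda$, it follows that
\begin{equation}\label{eq:link}
\Big\lVert\sum_{s\le t}h_se_s\Big\rVert\le10\lambda\,2^{k/2}\norm h_2\qquad\text{for all }t,\ k\ge1,\ h\in V_k-V_{k-1}.
\end{equation}
Let $\omega\in\W$ be supported in $\{1,\dots,t\}$, and take $v$ and $v^k$ as in \eqref{eq:chain}. Since $v^0=0$ and $v^k\to v$ in $\ell^2$, we have $v_s=\sum_{k\ge1}(v_s^k-v_s^{k-1})$ for each $s$. By \eqref{eq:link} and \eqref{eq:chain},
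\[
\Big\lVert\sum_{s\le t}\omega_se_s\Big\rVert\le\norm{\omega-v}_1+10\lambda\sum_{k\ge1}2^{k/2}\norm{v^k-v^{k-1}}_2\le\big(1+10(1+\sqrt2)\lambda\big)C_0\B(\W).
\]
This is at most $26C_0\lambda\B(\W)$.
\end{proof}

\subsubsection{Blackwell's theorem for linear memory}
For a kernel $K$ and a positive sequence $r$, define the minimax error
\[
\mathcal V(K,r):=\sup_{\text{game},\ \A}\ \inf_{\text{Player 1}}\ \sup_{\text{opponent}}\ \E\sup_{t\ge1}\frac{\dist(y_t,\A)}{r_t}.
\]
The outer supremum runs over all games, in all dimensions, and all targets satisfying \eqref{eq:B}. Let
\[
B:=\E\sup_t\frac{|X_t|}{r_t},\qquad M:=B+\sup_t\frac{\delta_t}{r_t}.
\]

\begin{thm}[Optimal rates]\label{th:rate}
There is a universal constant $C$ such that, for every kernel $K$ and every positive sequence $r$,
\[
\tfrac17M\le\mathcal V(K,r)\le CM.
\]
The lower bound holds already for $\A_*$ in $\Gamma_*$. Moreover, if $B<\infty$ and \eqref{eq:B} holds, then against every opponent and for every $\lambda\ge1$, Algorithm \ref{alg} satisfies
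\begin{equation}\label{eq:hp}
\Pp\big[\dist(y_t,\A)\le\delta_t+52\,C_0\lambda B\,r_t\ \text{ for all }t\big]\ge1-\exp(-\lambda^2).
\end{equation}
\end{thm}
\begin{proof}
In Algorithm \ref{alg} we have $\B(\W)=B$ and $\norm{e_t}\le1$. Given $\F_{t-1}$ and $(b_t,d_t)$, the mean of $l_t$ is $l(q_{\Lambda_t},b_t,d_t)$. Lemma \ref{le:oracle} therefore gives $\E[\Lambda_t\cdot e_t\mid\F_{t-1}]\le0$. By convexity, $\sum_s\bar K_{ts}z_s\in\A$. Hence, by \eqref{eq:bar},
\[
\dist(y_t,\A)\le\Big\lVert\sum_s(K_{ts}-\bar K_{ts})z_s\Big\rVert+\Big\lVert\sum_sK_{ts}(l_s-z_s)\Big\rVert\le\delta_t+2r_t\sup_{\omega\in\W}\Big\lVert\sum_s\omega_se_s\Big\rVert.
\]
Proposition \ref{pr:steer} now yields \eqref{eq:hp}. Integrating over $\lambda$ gives $\mathcal V(K,r)\le CM$.

For the lower bound, fix a strategy of Player 1 in $\Gamma_*$. Let $V$ be the supremum over opponents of $\E\sup_t\dist(y_t,\A_*)/r_t$. By \eqref{eq:test}, $\sqrt3V$ is at least $B$ and at least $|\sum_sK_{ts}-1|/r_t$ for each $t$. Choosing $d_s=\one[K_{ts}<0]$ shows that it is also at least $K_t^-/r_t$. By \eqref{eq:defect}, $M\le4\sqrt3\,V\le7V$.
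\end{proof}

\begin{thm}[Characterization]\label{th:main}
For every kernel $K$, the following are equivalent.
\begin{itemize}
\item[(a)] In every game, every target satisfying \eqref{eq:B} is $K$-approachable.
\item[(b)] The target $\A_*$ is $K$-approachable in $\Gamma_*$.
\item[(c)] $\delta_t\to0$, and $X_t\to0$ a.s.
\end{itemize}
If they hold, then in every game a target is $K$-approachable if and only if it satisfies \eqref{eq:B}. In that case Player 1 can make $\E\sup_{t\ge n}\dist(y_t,\A)$ tend to $0$ as $n\to\infty$, uniformly over opponents.

For every positive sequence $r$, the equivalence of (a), (b) and (c) also holds when (a) and (b) refer to approachability at rate $r$ and (c) reads $\delta_t+|X_t|=O(r_t)$ a.s.
\end{thm}
\begin{proof}
In both versions, (a) implies (b) by Section \ref{ss:test}, and (b) implies (c) by Proposition \ref{pr:nec}.

Suppose that $\delta_t+|X_t|=O(r_t)$ a.s. The variable $Z_n=\max_{t\le n}|X_t|/r_t$ is the norm of a Rademacher sum. By Lemma \ref{le:rad}(i), $\Pp[Z_n\ge\frac12\E Z_n]\ge c_1$ for all $n$. Since $\sup_nZ_n<\infty$ a.s., this forces $B=\sup_n\E Z_n<\infty$. So $M<\infty$, and \eqref{eq:hp} gives (a) at rate $r$.

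Suppose next that $\delta_t+|X_t|\to0$ a.s. Choose $n_1<n_2<\cdots$ with
\[
\Pp\Big[\sup_{t\ge n_k}(\delta_t+|X_t|)>1/k\Big]\le2^{-k}.
\]
Put $r_t=1/k$ for $n_k\le t<n_{k+1}$, and $r_t=1$ for $t<n_1$. By the Borel--Cantelli lemma, $\delta_t+|X_t|=O(r_t)$ a.s., so the previous paragraph applies. Since $r_t$ decreases to $0$, we obtain (a), together with the uniform bound $\E\sup_{t\ge n}\dist(y_t,\A)\le CMr_n$.

Finally, assume (c) and suppose that \eqref{eq:B} fails for some $\Lambda$, which we may take of norm $1$. By \eqref{eq:minimax}, there are $\nu$ and $\eta>0$ with $\Lambda\cdot l(q,\nu)\ge w_\A(\Lambda)+\eta$ for all $q$. If the opponent draws independently from $\nu$ in every round, \eqref{eq:bar} gives
\[
\E\dist(y_t,\A)\ge\E[\Lambda\cdot y_t]-w_\A(\Lambda)\ge\eta-\delta_t.
\]
The iterates are uniformly bounded by \eqref{eq:defect}. Hence $\dist(y_t,\A)$ cannot tend to $0$ a.s.
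\end{proof}

We call a kernel \emph{admissible} if it satisfies (c).

\begin{rem}\label{rem:union}
Hoeffding's inequality and a union bound over $t$ give
\begin{equation}\label{eq:hoeff}
X_t=O\big(\norm{K_t}_2\sqrt{\log(t+1)}\big)\quad\text{a.s.}
\end{equation}
This estimate is often enough to check admissibility, but treating the rows separately cannot give a characterization. For example, take probability rows with $K_{ts}$ proportional to $1/(s\log(s+1))$ for $s\le t$. Then $\norm{K_t}_2$ has order $1/\log\log t$, so the bound \eqref{eq:hoeff} diverges. Yet $X_t\to0$ a.s., because $\sum_s\eps_s/(s\log(s+1))$ converges a.s.
\end{rem}

\begin{rem}
Matrix gains $K_{ts}\in\R^{L\times L}$ give nothing more. Suppose such a kernel satisfies (a) for games in $\R^L$. For orthogonal unit vectors $x,x'$, consider the loss $l=dx$ with $d\in\{0,1\}$ and the target $\R x$. Then $\sum_s(x'\cdot K_{ts}x)d_s\to0$ for every sequence $(d_s)$. The Baire argument of Proposition \ref{pr:nec}, used with both signs, gives $\sum_s|x'\cdot K_{ts}x|\to0$. Apply this to pairs of coordinate vectors and to their normalized sums and differences. It follows that there are scalars $k_{ts}$ with $\sum_s\norm{K_{ts}-k_{ts}I}\to0$.
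\end{rem}

\section{Case studies}
\subsection{The momentum threshold}
For the iterate of \cite{MWKB}, where $\beta_t=1/t$, induction in \eqref{eq:mom} gives $ty_t=\sum_{s\le t}l_s+y_{t-1}$. Hence $\norm{y_t}\le2$, and $y_t$ is within $2/t$ of the time average. Applied to scalar inputs, this shows that $\delta_t=O(1/t)$ and $X_t=t^{-1}\sum_{s\le t}\eps_s+O(1/t)$. By Theorem \ref{th:main} and the law of the iterated logarithm, Blackwell's theorem holds for this iterate with arbitrary disturbance sets, at rate $\sqrt{(\log\log t)/t}$. By \eqref{eq:test}, this order cannot be improved.

Much stronger momentum is allowed, and no regularity of $(\beta_t)$ is needed.

\begin{thm}\label{th:mom}
Consider the recursion \eqref{eq:mom} with a deterministic real sequence $(\beta_t)$.
\begin{itemize}
\item[(i)] If $0\le\beta_t\le1-2/\sqrt t$ for all large $t$, the kernel is admissible. Every target satisfying \eqref{eq:B} is then approachable at rate $t^{-1/4}\sqrt{\log(t+1)}$. If $0\le\beta_t\le1-ct^{-\theta}$ for all large $t$, where $c>0$ and $0\le\theta<1/2$, the rate improves to $t^{-(1-\theta)/2}\sqrt{\log(t+1)}$.
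\item[(ii)] If $\beta_t\ge1-c/\sqrt t$ for all large $t$, where $0<c<2$, the kernel is not admissible, and $\A_*$ is not $K$-approachable in $\Gamma_*$.
\end{itemize}
\end{thm}
\begin{proof}
We use two classical tools for second-order equations: factorization in (i) and the Riccati substitution in (ii).

(i) Put $m_t=\sqrt t$ in the first case and $m_t=\max\{1,2/c\}\,t^\theta$ in the second. There is $t_0\ge2$ such that $1\le m_t\le\sqrt t$ for $t\ge t_0$ and
\begin{equation}\label{eq:m}
0\le\beta_t\le(m_{t-1}-1)\Big(\frac1{m_t}-\frac1t\Big)\qquad(t>t_0).
\end{equation}
Indeed, in the first case the right side equals
\[
\frac{(\sqrt{t-1}-1)(\sqrt t-1)}t\ge\frac{(\sqrt t-1)^2-1}t=1-\frac2{\sqrt t}.
\]
In the second case it equals $1-1/m_t-O(t^{\theta-1})$, where $1/m_t\le\frac c2t^{-\theta}$ and $t^{\theta-1}=o(t^{-\theta})$.

By \eqref{eq:m}, the continuous nondecreasing function $F_t(\mu)=1+\beta_t/(1/\mu-1/t)$ maps $[1,m_t]$ into $[1,m_{t-1}]$. For $t\ge t_0$, the numbers $F_{t+1}\circ\dots\circ F_T(1)$ are therefore nondecreasing in $T$. They converge to some $\mu_t\in[1,m_t]$, and $\mu_{t-1}=F_t(\mu_t)$ for $t>t_0$. Put
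\[
\alpha_t=\mu_t/t,\qquad\tilde y_t=y_{t-1}+\mu_t(y_t-y_{t-1}).
\]
The relation $\mu_{t-1}=F_t(\mu_t)$ says that $\mu_t\beta_t=(\mu_{t-1}-1)(1-\alpha_t)$. So for $t>t_0$ the recursion \eqref{eq:mom} factors as
\begin{equation}\label{eq:factor}
\tilde y_t=(1-\alpha_t)\tilde y_{t-1}+\alpha_tl_t,\qquad y_t=\Big(1-\frac1{\mu_t}\Big)y_{t-1}+\frac1{\mu_t}\tilde y_t.
\end{equation}
Thus $\tilde y_t$ and $y_t$ are convex combinations of $y_{t_0},\tilde y_{t_0},l_{t_0+1},\dots,l_t$. Since $1/t\le\alpha_t\le1$, the weight of $l_s$ in $\tilde y_t$ is at most $\alpha_ss/t=\mu_s/t$. Likewise, the total weight of the two initial points in $\tilde y_t$ is at most $t_0/t$. By induction, the corresponding weights in $y_t$ are at most $2\mu_s/t$ and $2t_0/t$. The induction step is the inequality
\[
\Big(1-\frac1{\mu_t}\Big)\frac2{t-1}+\frac1{\mu_tt}\le\frac2t,
\]
which is equivalent to $\mu_t\le(t+1)/2$ and so follows from $\mu_t\le\sqrt t$. The two initial points are fixed linear combinations of $l_1,\dots,l_{t_0}$. Hence $\delta_t=O(1/t)$ and $\norm{K_t}_2^2=O(m_t/t)$. The claims follow from \eqref{eq:hoeff} and Theorem \ref{th:main}.

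(ii) We show that the response to a late step input overshoots by a fixed amount. Put
\[
\chi=\frac{2+c}4<1,\qquad\sigma=\frac{2-c}4>0,\qquad\kappa=\exp(-1600/\sigma).
\]
Since $c\rho\le\frac c2(1+\rho^2)$, we have $\chi(1+\rho^2)-c\rho\ge\sigma$ for all real $\rho$. For an integer $n$, let $\eta=n^{-1/2}$ and $J=\lceil40/(\sigma\eta)\rceil$. Take $n$ so large that
\[
\eta\le\tfrac1{40},\qquad(1-c\eta)^2\ge\chi,\qquad\frac n{n+J}\ge\chi,\qquad\beta_t\ge1-c\eta\ \text{ for }t>n.
\]
Let $h_t=1-\sum_{s>n}K_{ts}$ and $p_t=(h_{t-1}-h_t)/\eta$. Applying \eqref{eq:mom} to the input $l_s=\one[s>n]$ gives $h_n=1$, $p_n=0$ and
\begin{equation}\label{eq:osc}
p_t=\beta_tp_{t-1}+\eta\,\frac nt\,h_{t-1},\qquad h_t=h_{t-1}-\eta p_t\qquad(t>n).
\end{equation}
Let $\tau$ be the first $t>n$ with $p_t\ge40h_t$, and $\tau=\infty$ if there is none. By induction, $p_t\ge0$ and $h_t>0$ for $n\le t<\tau$. For these $t$ the ratio $\rho_t=p_t/h_t$ lies in $[0,40)$.

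Suppose that $n<t<\tau$ and $t\le n+J$. By \eqref{eq:osc}, the number $\rho'=p_t/h_{t-1}$ is at least $(1-c\eta)\rho_{t-1}+\eta\chi$. Therefore
\[
\rho_t=\frac{\rho'}{1-\eta\rho'}\ge\rho'+\eta\rho'^2\ge\rho_{t-1}+\eta\big(\chi-c\rho_{t-1}+\chi\rho_{t-1}^2\big)\ge\rho_{t-1}+\eta\sigma.
\]
Since $J\eta\sigma\ge40$, this forces $\tau\le n+J$. For $n<t<\tau$ we have $h_{t-1}=(1+\eta\rho_t)h_t\le\exp(40\eta)h_t$, so $h_{\tau-1}\ge\exp(-40\eta(J-1))\ge\kappa$. On the other hand, $h_{\tau-1}=h_\tau+\eta p_\tau\le p_\tau/20$. Thus $p_\tau\ge20\kappa$.

Let $I=\lfloor1/(4\eta)\rfloor$, so that $1/5\le I\eta\le1/4$. We claim that $h_t\le-p_\tau/40$ for some $t\in[\tau,\tau+I]$. We may assume that $h_t\ge-p_\tau$ on this interval. Then \eqref{eq:osc} gives $p_{\tau+j}\ge(1-2\eta)p_{\tau+j-1}-\eta p_\tau$ for $1\le j\le I$, provided $p_{\tau+j-1}\ge0$. By induction, $p_{\tau+j}\ge(1-3\eta j)p_\tau\ge p_\tau/4$ for $j\le I$. Consequently
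\[
h_{\tau+I}\le\frac{p_\tau}{40}-I\eta\,\frac{p_\tau}4\le-\frac{p_\tau}{40},
\]
which proves the claim.

So for every large $n$ there is $t>n$ with $\sum_{s>n}K_{ts}\ge1+\kappa/2$. By \eqref{eq:defect}, $\limsup_t\delta_t\ge\kappa/2$, and Theorem \ref{th:main} completes the proof.
\end{proof}

\begin{rem}[A simple rule for momentum]\label{rem:simple}
In case (i), convergence can also be obtained by applying Blackwell's own rule to the look-ahead point $\tilde y_t$. Let $P$ be the projection on $\A_1$. In round $t>t_0$, play $q_\Lambda$ with $\Lambda=\tilde y_{t-1}-P\tilde y_{t-1}$. Put $D_t=\dist(\tilde y_t,\A_1)^2$. Expanding $\norm{\tilde y_t-P\tilde y_{t-1}}^2$ and using Lemma \ref{le:oracle} gives
\[
D_t\le(1-\alpha_t)D_{t-1}+\alpha_t(4\alpha_t+\xi_t),
\]
where the $\xi_t=2(1-\alpha_t)\Lambda\cdot(l_t-\E[l_t\mid\F_{t-1}])$ are bounded martingale differences. When this inequality is unrolled up to time $t$, the weights of the terms $4\alpha_s+\xi_s$ are deterministic, are at most $t^{-1/2}$, and sum to at most $1$. Since $\alpha_s\to0$, the Azuma--Hoeffding inequality and the Borel--Cantelli lemma give $D_t\to0$ a.s. Then $\dist(y_t,\A_1)\to0$ by \eqref{eq:factor}, convexity, and $\sum_t1/\mu_t=\infty$.
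\end{rem}

\subsection{Decentralized learning in unknown games}
Consider $N$ players with finite action sets $U^i$ and costs $c_d^i(u)\in[0,1]$, where $u$ is the joint action and $d\in\{1,\dots,D\}$ is a disturbance. Player $i$ observes only its own actions and realized costs. Given the past, $u_t^i$ is independent of $(u_t^{-i},d_t)$. For $a,b\in U^i$ define
\begin{gather*}
g_s^i(a,b)=\one[u_s^i=a]\big(c_{d_s}^i(a,u_s^{-i})-c_{d_s}^i(b,u_s^{-i})\big),\\
R_t^i=\sum_sK_{ts}\,g_s^i,\qquad R_t^{i,d}=\sum_sK_{ts}\one[d_s=d]\,g_s^i.
\end{gather*}
The matrix $R_t^i$ is the filtered conditional regret, and $R^{i,d}_t$ is the part incurred under disturbance $d$.

The distinction matters. A Robust Correlated Equilibrium \cite{MWKB} is a distribution that is a correlated equilibrium for every $c_d$. Contrary to what is stated in \cite{MWKB}, vanishing positive parts of the aggregate regrets do not imply convergence to this set. In the irrigation example of that paper, repeat the profiles $CC,CO,OC$, alternating normal weather and drought every three rounds. Over each six rounds, the two conditional regrets of either player sum to $-1.5$ and $-2$ in the units used there. Yet the limiting distribution is the one shown there not to be robust. We therefore also control the matrices $R_t^{i,d}$.

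Call a set $\mathcal S$ of disturbance sequences \emph{$K$-simple} if
\[
\max_{\mathbf d'\in\mathcal S,\ d}\Big|\sum_sK_{ts}\one[d'_s=d]\,\eps_s\Big|\to0\quad\text{a.s.}
\]
For an admissible kernel, a single constant sequence is $K$-simple. Let $\mathcal S_t$ be the set of prefixes of length $t$ of members of $\mathcal S$. By Hoeffding's inequality, $\mathcal S$ is $K$-simple whenever $\norm{K_t}_2^2\log(t|\mathcal S_t|)\to0$. For the iterate of \cite{MWKB}, this covers all sequences that respect a prescribed $o(t)$ bound on the number of switches up to time $t$.

\begin{prop}\label{pr:bandit}
Let $K$ be admissible and let $\mathcal S$ be $K$-simple. Player $i$ has a strategy, depending only on $K$, $\mathcal S$ and its own observations, such that the following holds a.s., whatever the other players and the disturbances do:
\begin{itemize}
\item $[R_t^i]_+\to0$;
\item if $(d_s)\in\mathcal S$, then $[R_t^{i,d}]_+\to0$ for every $d$.
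\end{itemize}
Conversely, let $K$ be any kernel. If $[R_t^1]_+\to0$ can be guaranteed a.s.\ in the one-player game $c_d(a)=\one[a\ne d]$ with $a,d\in\{1,2\}$, then $X_t\to0$ a.s.
\end{prop}
\begin{proof}
We drop the index $i$ and put $m=|U^i|$. Let $\W_t$ be the finite set consisting of $K_t$ and the sequences $(K_{ts}\one[d_s'=d])_s$ for all $\mathbf d'\in\mathcal S$ and all $d$. The variables $Y_t=\max_{\omega\in\W_t}|\sum_s\omega_s\eps_s|$ are uniformly bounded and tend to $0$ a.s. So there are $1=n_1<n_2<\cdots$ with $\E\sup_{t\ge n_k}Y_t\le2^{-k}$ for $k\ge2$. Put $\gamma_t=1/k$ for $n_k\le t<n_{k+1}$, and let
\[
\W=\Big\{\Big(\frac{\omega_s}{\gamma_t\gamma_s}\Big)_s:\ t\ge1,\ \omega\in\W_t\Big\}.
\]
Applying Lemma \ref{le:rad}(ii) to each block $n_k\le t<n_{k+1}$ gives $\B(\W)\le\sum_kk^2\,\E\sup_{t\ge n_k}Y_t<\infty$.

For $q\in\Delta(U^i)$ and $c\in\R^m$, let $G(q,c)$ be the matrix with entries $q(a)(c(a)-c(b))$. For $c\in[0,1]^m$ we have $\norm{G(q,c)}\le\sqrt m$. In the game where the opponent chooses such a $c$, the nonpositive orthant satisfies \eqref{eq:B}, as in \cite{HM00}. Indeed, its support function is infinite unless $\Lambda\ge0$. For $\Lambda\ge0$, a stationary distribution $q$ of the Markov chain with jump rates $\Lambda(a,b)$ gives $\Lambda\cdot G(q,c)=0$. Lemma \ref{le:oracle}, applied to $G/\sqrt m$, thus provides $q_\Lambda$ and $z_\Lambda\le0$ with $\norm{z_\Lambda}\le\sqrt m$ and $\Lambda\cdot(G(q_\Lambda,c)-z_\Lambda)\le0$ for all $c\in[0,1]^m$.

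In round $t$ the player computes $\Lambda_t$ by \eqref{eq:dir} for the family $\W$, and sets $q_t=q_{\Lambda_t}$ and $z_t=z_{\Lambda_t}$. It draws its action from $x_t(a)=(1-\gamma_t)q_t(a)+\gamma_t/m$. Write $c_t(a)=c^i_{d_t}(a,u_t^{-i})$. Using the standard importance-weighted estimate \cite{ACFS,HM01}, the player forms the observable quantities
\[
\hat c_t(a)=\frac{\one[u_t^i=a]\,c_t(a)}{x_t(a)},\qquad\hat G_t=G(q_t,\hat c_t),\qquad e_t=\frac{\gamma_t(\hat G_t-z_t)}{2m^{3/2}}.
\]
We have $\lVert\hat G_t\rVert\le m^{3/2}/\gamma_t$ and $\E[\hat G_t\mid\F_{t-1},c_t]=G(q_t,c_t)$. So $(e_t)$ satisfies the hypotheses of Proposition \ref{pr:steer}. So does the martingale difference sequence $\gamma_t\xi_t/(4m^{3/2})$, where
\[
\xi_t=g_t-G(x_t,c_t)+G(q_t,c_t)-\hat G_t.
\]
Hence there is an a.s.\ finite $Z$ such that $\lVert\sum_s\omega_s(\hat G_s-z_s+\xi_s)\rVert\le Z\gamma_t$ for all $t$ and all $\omega\in\W_t$. Now
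\[
g_s=z_s+(\hat G_s-z_s+\xi_s)+\big(G(x_s,c_s)-G(q_s,c_s)\big),
\]
and the last term has norm at most $2\sqrt m\,\gamma_s$. Since $z_s\le0$,
\[
\max_{\omega\in\W_t}\Big\lVert\Big[\sum_s\omega_sg_s\Big]_+\Big\rVert\le\sqrt m\,K_t^-+Z\gamma_t+2\sqrt m\sum_s|K_{ts}|\gamma_s.
\]
The first two terms tend to $0$. So does the third, because $\gamma_s\to0$, the norms $\norm{K_t}_1$ are bounded, and $\max_sK_{ts}^2\le\E X_t^2\to0$. This proves both assertions.

For the converse, let the $d_s$ be independent and uniform. Then the variables $\eps_s=g_s(1,2)+g_s(2,1)$ are independent fair signs, and $X_t=R_t(1,2)+R_t(2,1)$. So $\limsup_tX_t\le0$ a.s., and by symmetry $X_t\to0$ a.s.
\end{proof}

Suppose that all players use this strategy and that $(d_s)\in\mathcal S$. Let $\psi_t^d$ be the $\bar K_t$-weighted empirical distribution of play over the rounds with $d_s=d$. If the weight of these rounds stays bounded away from $0$, then by \eqref{eq:bar} and Proposition \ref{pr:bandit} every limit point of $\psi_t^d$ is a correlated equilibrium of $c_d$. This holds although no player observes the disturbances.

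\section{Conclusion and Future Work}
Blackwell's theorem holds for a linear filter exactly when the filter is asymptotically an average and has the Borel property. Its defect and its response to a fair coin determine the minimax rate in every dimension. For averages with momentum, the boundary lies at $1-2/\sqrt t$. The rates are optimal in the worst case over games, and a particular game may allow faster convergence. Algorithm \ref{alg} uses infinitely many tests, and we make no claim about its running time. It would be useful to have optimal strategies for general recursions that are as simple as the rule in Remark \ref{rem:simple}. We also leave open the corresponding characterizations for nonconvex targets and for convergence in expectation.

\appendix
\section{Results used from probability theory}
The first statement combines Theorem 1.1 of \cite{BL} with Talagrand's majorizing measure theorem \cite{Ta}, in the form of equation (1) of \cite{BL}.

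\begin{thm}[Bernoulli theorem]\label{th:BL}
There is a universal constant $C'$ with the following property. Let $T\subset\ell^2$ be countable, with $b(T):=\E\sup_{\omega\in T}\sum_s\omega_s\eps_s<\infty$. Then $T\subset T_1+T_2$ for sets $T_1,T_2\subset\ell^2$, and there are partitions $\mathcal P_k$ of $T_2$ with $\mathcal P_0=\{T_2\}$ and $|\mathcal P_k|\le2^{2^k}$, such that
\[
\sup_{x\in T_1}\norm x_1\le C'b(T),\qquad\sup_{v\in T_2}\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal P_k(v)\le C'b(T).
\]
Here $\mathcal P_k(v)$ is the cell containing $v$, and diameters are taken in $\ell^2$.
\end{thm}

To obtain \eqref{eq:chain}, take $T=\W\cup\{0\}$, so that $b(T)\le\B(\W)$. Write $0=x_0+v_0$ with $x_0\in T_1$ and $v_0\in T_2$, and replace $T_1,T_2$ by $T_1-x_0,T_2-v_0$. Let $V_k$ contain one point of each cell of the translated partition $\mathcal P_k$, with $V_0=\{0\}$. Then \eqref{eq:chain} holds with $C_0=2C'$.

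\begin{lem}[Rademacher sums {\cite[Chapter 4]{LT}}]\label{le:rad}
Let $x_1,\dots,x_n$ be vectors in a normed space, and let $Z=\norm{\sum_s\eps_sx_s}$.
\begin{itemize}
\item[(i)] $\Pp[Z\ge\frac12\E Z]\ge c_1$ for a universal constant $c_1>0$. This follows from the Kahane--Khintchine and Paley--Zygmund inequalities.
\item[(ii)] $\E\norm{\sum_s\theta_s\eps_sx_s}\le\max_s|\theta_s|\,\E Z$ for all real $\theta_1,\dots,\theta_n$. This is the contraction principle.
\end{itemize}
\end{lem}

\begin{lem}[Ville and Azuma--Hoeffding inequalities]
A nonnegative supermartingale with $\Phi_0\le1$ satisfies $\Pp[\sup_t\Phi_t>x]\le1/x$ for $x>0$. Real martingale differences with $|\xi_s|\le1$ satisfy
\[
\Pp\Big[\Big|\sum_s\omega_s\xi_s\Big|>x\norm\omega_2\Big]\le2\exp(-x^2/2)
\]
for every $x>0$ and every deterministic finitely supported sequence $\omega$.
\end{lem}

\end{document}
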